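\documentclass{llncs}
\usepackage{amsmath,amssymb,paralist}
\newcommand{\fotwo}{\mathrm{FO}^2}
\newcommand{\ctwo}{\mathrm{C}^2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\nexptime}{\mathsf{NEXPTIME}}
\newcommand{\expspace}{\mathsf{EXPSPACE}}
\newcommand{\wit}{\mathsf{Wit}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\title{Controlling the Width of Models for Two-variable Logic on Minor-closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Over arbitrary structures, satisfiability is $\nexptime$-complete for two-variable logic $\fotwo$ and for its extension $\ctwo$ with counting. We ask what happens when the Gaifman graph of a model must lie in a fixed minor-closed class, such as the planar graphs or the graphs of tree-width at most $k$. Models may be infinite, and predicates are unary or binary and uninterpreted. We settle the question for every infinite minor-closed class: both logics are $\nexptime$-complete if the class has bounded tree-width or contains all graphs, and $\expspace$-complete in every other case. For bounded tree-width the same bound holds for finite satisfiability. The $\expspace$ bound rests on an exponential width property. A sentence satisfiable in a proper minor-closed class has a model, in that same class, made of a core whose finite subgraphs have exponential path-width and of trees with boundedly many neighbours in the core. The method also shows that entailment of unions of conjunctive queries from $\ctwo$ sentences, which is undecidable over arbitrary structures, is decidable over every proper minor-closed class.
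\end{abstract}

\section{Introduction}

The cost of deciding satisfiability for a logic can change sharply when its models are restricted. For two-variable first-order logic $\fotwo$ the unrestricted problem is $\nexptime$-complete \cite{GKV97}, and the same is true of its extension $\ctwo$ with counting quantifiers \cite{PH05}. For $\fotwo$ over words the bound is unchanged \cite{EVW02}. Over finite trees with the descendant relation it rises to $\expspace$, as shown by Benaim, Benedikt, Lenhardt and Worrell \cite{BBLW13} and by Charatonik, Kiero\'nski and Mazowiecki \cite{CKM13}. The former paper asks in general how structural restrictions affect $\fotwo$, and names structures of fixed tree-width as a case to be studied.

Fixed tree-width is one of a large family of restrictions, those closed under graph minors. Others are planarity, bounded genus, and the exclusion of any given minor. For monadic second-order logic, decidability stops at bounded tree-width \cite{See91}. We show that two-variable logic goes further, and we determine its complexity on the whole family. A structure, finite or infinite, is \emph{in} a class $\cC$ of finite graphs if every finite subgraph of its Gaifman graph belongs to $\cC$.

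\begin{theorem}\label{thm:main}
Fix a minor-closed class $\cC$ containing arbitrarily large graphs. For both $\fotwo$ and $\ctwo$, satisfiability by a finite or infinite structure in $\cC$ is
\begin{compactitem}
\item $\nexptime$-complete if $\cC$ has bounded tree-width or contains all graphs;
\item $\expspace$-complete otherwise.
\end{compactitem}
\end{theorem}

The case of all graphs is the known one. Along the way we will show:
\begin{compactitem}
\item for bounded tree-width, finite satisfiability is $\nexptime$-complete too;
\item in every proper minor-closed class, a satisfiable $\ctwo$ sentence has a model whose tree-width is at most exponential;
\item over every proper minor-closed class, it is decidable whether a $\ctwo$ sentence entails a union of conjunctive queries.
\end{compactitem}

The usual model constructions do not respect $\cC$. Small models reuse elements and so create crossings. Unravellings keep pointing back to the elements that must stay unique, and a tree joined to two such elements need not be planar. We will unravel only at places where the original model can simulate every small minor that the new trees create. One argument, based on flat walls, finds such places whenever the tree-width is large. A second, based on linked separations, cuts the remaining core down to exponential path-width. This second step is what gives exponential space instead of doubly exponential time.

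\myparagraph{Related work}
On bounded tree-width, decidability follows from results on monadic second-order logic \cite{Cou89}, so there the issue is the complexity. Charatonik and Witkowski \cite{CW16} prove that finite satisfiability for $\ctwo$ with two forests is $\nexptime$-complete. Kotek, Veith and Zuleger \cite{KVZ16} prove decidability when only part of the signature has bounded tree-width. In both settings the other relations are unrestricted. Dawar and Kopczy\'nski \cite{DK17} study finite planar models of full first-order logic. We know of no published decision procedure for $\ctwo$ on planar structures. Our results do not subsume those of \cite{BBLW13,CKM13}, since we have no built-in descendant relation.

Several ingredients are borrowed. Kings go back to \cite{GKV97}, and forest-like models around named elements are common in description logic \cite{RG10}. Redrawing a minor inside a homogeneous flat wall is a technique of Baste, Sau and Thilikos \cite{BST23}. They use it to delete vertices, whereas we use it to add trees. Other results from graph minor theory are stated where they are used.

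\myparagraph{Organization}
Section~\ref{sec:prelim} reduces the logic to local constraints. Section~\ref{sec:proper} proves the $\expspace$ bounds, Section~\ref{sec:tw} treats bounded tree-width, and Section~\ref{sec:query} treats queries. Section~\ref{sec:conc} concludes. Two lemmas about finite graphs are proved in the appendix.

\section{Logics and Models}\label{sec:prelim}

Signatures consist of unary and binary predicates, and equality is available. $\fotwo$ is first-order logic with the variables $x,y$ only. $\ctwo$ adds the quantifiers $\exists^{\geq c}$, with $c$ in binary. Two distinct elements are adjacent in the \emph{Gaifman graph} if some binary predicate relates them. By the L\"owenheim--Skolem theorem we may take all structures to be countable. We write $N(X)$ for the set of vertices outside $X$ with a neighbour in $X$.

From now on $\cC$ is a fixed \emph{proper} minor-closed class, one that omits some graph. All constants and polynomials may depend on $\cC$, and ``exponential'' means at most $2^{\mathit{poly}(|\varphi|)}$. Fix $t$ with $K_t\notin\cC$; then $K_{t,t}\notin\cC$ as well. The class has finitely many excluded minors \cite{RS04}. So there is an $\ell$ such that every graph outside $\cC$ contains a subdivision of a graph outside $\cC$ with at most $\ell$ vertices. The class has unbounded tree-width exactly when it contains all planar graphs \cite{RS86}.

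\myparagraph{Local systems}
A \emph{system} has a finite set of \emph{colours}, some of which are \emph{king colours}, and a finite set of \emph{kinds}. Each kind has a source colour, a target colour and a reverse kind. Each colour carries constraints of the form ``at least $d$'' or ``at most $d$ of the edges leaving this vertex have a kind in $E$''. We call these lower and upper bounds.

A \emph{solution} is a graph with a colour on each vertex and a kind on each ordered pair of adjacent vertices, compatible with the colours and with reversal. All constraints must hold, and each king colour must occur exactly once. The vertices with king colours are the \emph{kings}.

\begin{lemma}\label{lem:system}
From a $\ctwo$ sentence $\varphi$ one can generate a system nondeterministically in exponential time, with exponential numbers $d$ and polynomially many constraints per colour, so that the following holds. Every solution of a generated system determines a model of $\varphi$ with that Gaifman graph, and every model in $\cC$ arises in this way.
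\end{lemma}

\begin{proof}
Naming the quantified subformulas by fresh unary predicates changes no Gaifman graph. It brings $\varphi$ to the form
\[
\forall x\,\gamma(x)\ \wedge\ \bigwedge_{i\leq m}\forall x\,\bigl(P_i(x)\leftrightarrow\exists^{\geq c_i}y\,\beta_i(x,y)\bigr)
\]
with $\gamma$ and the $\beta_i$ quantifier-free. Let $c=\max_i c_i$. A \emph{non-neighbour} of $x$ is an element other than $x$ that is not adjacent to it. The truth of $\beta_i$ at $x$ and a non-neighbour depends only on their atomic 1-types.

Take a model in $\cC$. It has no $K_{t,t}$ subgraph, so for any finite set $X$ at most $t|X|^t$ elements have $t$ or more neighbours in $X$. Let $X$ contain $c+t$ elements of each 1-type, or all of them if there are fewer. The kings are the elements of $X$, the elements $x$ with at least $t$ neighbours in $X$, and, for each such $x$ and each 1-type, $c$ non-neighbours of $x$ of that type (again all, if there are fewer).

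Give each king its own colour. Colour every other element by its 1-type and its set of adjacent kings. The same count shows that there are exponentially many colours. Each colour $a$ has a 1-type and a set $S(a)$ of adjacent king colours. By construction, for each colour $a$ and 1-type $\tau$:
\begin{quote}
$(*)$ at least $c$ king colours of type $\tau$ lie outside $S(a)\cup\{a\}$, or $a\in S(b)$ for every non-king colour $b$ of type $\tau$.
\end{quote}

The algorithm guesses any such list of colours that satisfies $(*)$ and whose 1-types satisfy $\gamma$. A kind consists of two colours and a matching atomic 2-type of adjacent elements. We allow a kind from $a$ to a king colour only if that colour is in $S(a)$, and likewise for its reverse. We require a vertex of colour $a$ to have at least $|S(a)|$ edges to kings. In any solution its adjacent kings are then exactly $S(a)$.

By $(*)$, the number of its non-neighbours of each 1-type, truncated at $c$, is therefore determined by $a$. So is the truncated number of elements $y$ that satisfy $\beta_i(x,y)$ and are not adjacent to $x$, counting $x$ itself. The $i$th conjunct thus becomes one lower or upper bound on the edges at $x$.\qed
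\end{proof}

In a solution, fix for each vertex $x$ a set $\wit(x)$ of \emph{witnesses}. It consists of all neighbours counted by an upper bound of $x$, and $d$ suitable neighbours for each lower bound ``at least $d$''. The constraints at $x$ continue to hold if the edges to $\wit(x)$ are kept or replaced by edges of the same kinds, and no upper bound of $x$ counts any other edge.

Let $\mu\geq1$ bound the number of kings and all the sizes $|\wit(x)|$. Let $\rho\geq1$ bound the number of kinds. Both can be taken exponential. A \emph{marked graph} is any graph with a set of kings and sets $\wit(x)$ of neighbours, all of size at most $\mu$. Induced subgraphs inherit the marking.

\section{Satisfiability on proper classes}\label{sec:proper}

\myparagraph{The exponential width property}
Our main upper bound is the following.

\begin{theorem}\label{thm:upper}
Satisfiability of $\ctwo$ in a proper minor-closed class is in $\expspace$.
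\end{theorem}

It depends on a normal form for solutions. A \emph{linear decomposition} is defined like a path decomposition, but its bags may be indexed by any countable linear order.

\begin{lemma}\label{lem:width}
If a system has a solution in $\cC$, it has a solution $G$ in $\cC$ with a set $Y$ of vertices, including the kings, such that
\begin{compactitem}
\item $G[Y]$ has a linear decomposition with bags of size at most $k=\mathit{poly}(\mu,\rho)$;
\item each component of $G-Y$ is a tree with at most $t$ neighbours, all in one bag.
\end{compactitem}
\end{lemma}

We will remove parts of a solution and grow trees in place of the lost witnesses. Let $G$ be a marked graph and $Z$ a set of vertices. The kings and the members of $\wit(z)$ for $z\in Z$ are \emph{$Z$-protected}. A vertex $y\notin Z$ is \emph{$Z$-remote} if no path in $G-Z$ of length at most $\rho$, possibly zero, leads from $y$ to a $Z$-protected vertex.

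Let $G^-$ be a subgraph containing all kings. A \emph{stub} is a pair $(x,y)$ with $x\in V(G^-)$, $y\in\wit(x)$ and $xy\notin E(G^-)$. A \emph{pruning} of $G$ is such a subgraph together with, for each stub, a set $Z_{xy}\subseteq V(G^-)$ for which $y$ is $Z_{xy}$-remote. In particular $x,y\notin Z_{xy}$. A \emph{completion} adds to $G^-$, for each stub, a new rooted tree whose root is joined to $x$ and whose vertices may be joined to $Z_{xy}$. The pruning is \emph{safe} if all its completions are in $\cC$.

\begin{lemma}\label{lem:regrow}
Every pruning of a solution has a completion that is a solution. In it the old vertices keep their colours and witnesses, except that for each stub $(x,y)$ the root of the new tree replaces $y$ in $\wit(x)$.
\end{lemma}

\begin{proof}
Fix a stub $(x,y)$ and put $Z=Z_{xy}$. An \emph{arc} is a pair $(u,v)$ of vertices outside $Z$ with $v\in\wit(u)$. Let $U_j$ be the set of kinds of arcs reachable from $(x,y)$ by following at most $j$ further arcs. These sets increase, so $U_j=U_{j+1}$ for some $j<\rho$. For each $\kappa\in U_j$ fix such an arc $(u_\kappa,v_\kappa)$ of kind $\kappa$. Since $y$ is remote, $v_\kappa$ is not $Z$-protected.

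Enter the root by an edge with the kind of $(x,y)$. A tree vertex entered by an edge of kind $\kappa$ is a copy of $v_\kappa$. It has the same colour, and the same edges to $\wit(v_\kappa)\cap Z$. For each $v\in\wit(v_\kappa)\setminus(Z\cup\{u_\kappa\})$ it has a child, entered by an edge with the kind of $(v_\kappa,v)$. That kind is in $U_{j+1}=U_j$, so the construction can continue.

The edges at a copy match those from $v_\kappa$ to $\wit(v_\kappa)\cup\{u_\kappa\}$, so its constraints hold. No king is copied. A vertex $z\in Z$ gains only edges with the kind of some $(z,v_\kappa)$. No upper bound of $z$ counts this kind, because $v_\kappa\notin\wit(z)$.\qed
\end{proof}

It is enough to prune finite graphs. Fix a non-principal ultrafilter on $\mathbb{N}$, and read ``almost all'' with respect to it.

\begin{lemma}\label{lem:limit}
Let $G_1\subseteq G_2\subseteq\cdots$ be finite induced subgraphs exhausting a marked graph $G$, each with a safe pruning. Put a vertex or edge in $G^-$, or a vertex in $Z_{xy}$, if it is there for almost all $n$. The result is a safe pruning of $G$.
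\end{lemma}

\begin{proof}
A stub of the limit is a stub for almost all $n$. A path violating remoteness is finite, so it would violate remoteness for almost all $n$. A finite subgraph of a completion lies in a completion of $G_n^-$ for almost all $n$.\qed
\end{proof}

The next two lemmas supply the prunings. Their proofs are in the appendix.

\begin{lemma}\label{lem:wall}
There is a constant $a$ with the following property, for all $\mu$ and $\rho$. Let $G\in\cC$ be a finite marked graph, $\Phi$ an acyclic set of its edges, and $W$ a wall of height $a\mu\rho$ in $G$. Then $G$ has a safe pruning that keeps all vertices and all of $\Phi$, removes an edge of $W$, and has $|Z_{xy}|\leq a$ for all stubs.
\end{lemma}

\begin{lemma}\label{lem:path}
Every finite marked graph $G\in\cC$ of tree-width less than $w$ has a safe pruning with $|Z_{xy}|<t$ for all stubs, such that $G^-$ has a path decomposition with bags of size $\mathit{poly}(w,\mu,\rho)$ in which each set $\{x\}\cup Z_{xy}$ lies in a bag.
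\end{lemma}

\begin{proof}[of Lemma~\ref{lem:width}]
We first remove all walls of height $a\mu\rho$. We maintain a solution in $\cC$ and an acyclic set $\Phi$ of \emph{permanent} edges, initially empty. Suppose the solution contains such a wall $W$. Lemmas~\ref{lem:wall} and~\ref{lem:limit} give a safe pruning that keeps all vertices and all of $\Phi$. Since $W$ is finite, this pruning removes an edge of $W$. Apply Lemma~\ref{lem:regrow}, and make the edges of the new trees permanent, including those entering their roots. The set $\Phi$ stays acyclic.

Repeat this transfinitely. At a limit stage, keep all vertices created so far and all edges that were never removed. Each witness of a vertex is replaced at most once, since its replacement is attached by a permanent edge. So the limit is a solution. It is in $\cC$, because each of its finite subgraphs is present at an earlier stage.

Assign each new edge to the removed edge whose stub created it. An edge is removed at most once, and countably many edges are assigned to it. Following the assignments from any edge leads to an original edge in finitely many steps. Hence only countably many edges ever exist. Each step removes one, so the process stops at a countable stage.

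By the polynomial grid theorem \cite{CC16}, a finite graph with no wall of height $r$ has tree-width $\mathit{poly}(r)$. Thus Lemma~\ref{lem:path} applies, with $w=\mathit{poly}(\mu,\rho)$, to every finite induced subgraph $G_n$ of the resulting solution. Apply Lemmas~\ref{lem:limit} and~\ref{lem:regrow} once more, and let $Y=V(G^-)$.

For the linear decomposition, take the ultraproduct of the index orders of the path decompositions. Put $v$ in the bag indexed by $(i_n)$ if it is in bag $i_n$ for almost all $n$. This preserves the size bound and the convexity of the occurrences of each vertex. Each vertex, edge and set $\{x\}\cup Z_{xy}$ lies in a bag, and we retain countably many bags that cover them all.\qed
\end{proof}

\myparagraph{An automaton for solutions}
We need to test membership in $\cC$ along a tree decomposition. Fix $\eta\geq t$ bounding the numbers of vertices and edges of the excluded minors of $\cC$. Consider finite graphs that share a boundary $\beta$ and induce the same graph on it. Two of them are \emph{equivalent} if gluing any third one to them along $\beta$ yields the same minors with at most $\eta$ vertices and edges.

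Baste, Sau and Thilikos \cite{BST23} prove that every such graph with no $K_\eta$ minor is equivalent to one with $O(|\beta|+1)$ vertices. A graph that distinguishes two others has no $K_\eta$ minor, so it can be taken this small too. Equivalence can therefore be tested in polynomial space.

Given $w$, we build an automaton on infinite binary trees. It guesses a solution together with a tree decomposition whose bags have size at most $w$. Bags may be empty, and the root bag is empty. A vertex is \emph{introduced} at the highest node whose bag contains it. Vertices carry names from a pool of $2w$, so that a name shared by adjacent bags denotes the same vertex. The state at a node $s$ records:
\begin{compactenum}
\item the graph induced on the bag $\beta_s$, with its colours and kinds;
\item for each constraint of each $x\in\beta_s$, a \emph{promise}: the number, at most $d$, of edges charged to it that join $x$ to vertices introduced strictly below $s$;
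\item the \emph{pending} king colours, to be introduced strictly below $s$;
\item a graph $R_s$ with boundary $\beta_s$ and $O(|\beta_s|+1)$ vertices, inducing the graph of item~1 on $\beta_s$.
\end{compactenum}
An upper bound is charged with all the edges it counts, and a lower bound with any subset of them.

A transition checks that the bags agree on shared vertices. It checks that the promises and pending kings split exactly into what the children introduce and what is passed on to them. A newly introduced vertex must meet its constraints, using its edges in the bag and its promises. Finally, $R_s$ must be equivalent to the union of the bag with the two graphs stored at the children.

At the root all king colours are pending and $R_s\in\cC$. Along every branch, each positive promise and each pending king must eventually disappear. With the usual breakpoint set this is a B\"uchi condition.

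An accepting run describes a solution, since by K\"onig's lemma all promises are paid. Its part up to depth $n$, with the graphs $R_s$ glued at depth $n$, is equivalent to the root graph. So the solution is in $\cC$. Conversely, take a decomposition of a solution in $\cC$. Items 1--3 can be read off from it. For each $n$, the finite graph introduced up to depth $n$ supplies graphs $R_s$ up to that depth. K\"onig's lemma then supplies them on the whole tree.

For exponential $w$, states have exponentially many bits and transitions can be checked in exponential space.

\myparagraph{Upper bound}
The automaton has doubly exponentially many states, but Lemma~\ref{lem:width} limits how its runs need to branch. A decomposition has \emph{level $0$} if its bags have size at most $t+2$ and no king is introduced below its root. It has \emph{level $j+1$} if there is a branch from its root such that all subtrees hanging off that branch have level at most $j$.

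\begin{lemma}\label{lem:level}
The solution in Lemma~\ref{lem:width} has a binary tree decomposition of level at most $3k+1$, with empty root bag and bags of size $O(k^2)$.
\end{lemma}

\begin{proof}
Call the components of $G-Y$ \emph{pendant trees}. Let $X$ be a vertex set that contains every pendant tree it meets, and has at most $j$ vertices in each bag of the linear decomposition. Let $\beta\supseteq N(X)$ be disjoint from $X$. We decompose $G[X\cup\beta]$ with root bag $\beta$, level at most $3j+1$, and bags of size at most $|\beta|+2jk+t+2$. We use induction on $j$; the lemma is the case $X=V(G)$.

One branch, with constant bag $\beta$, lists the components of $G[X]$. A component that is a pendant tree $C$ has a decomposition of level $0$, whose bags consist of $N(C)$ and at most two vertices of $C$. This settles $j=0$.

For any other component $X'$, restrict the linear decomposition to $X'$ and discard the empty bags. The intervals of the vertices of $X'\cap Y$ have a connected intersection graph. So we can choose a non-decreasing sequence of bags $(\gamma_i)_{i\in\mathbb{Z}}$, cofinal in both directions, in which consecutive bags intersect. Every bag lies between some $\gamma_i$ and $\gamma_{i+1}$, and contains their intersection. Hence $X'\setminus\bigcup_i\gamma_i$ has at most $j-1$ vertices in each bag. Each of its components has all its neighbours in some $\beta\cup\gamma_i\cup\gamma_{i+1}$.

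Start two branches from the bag $\beta\cup\gamma_0$. They carry the bags $\beta\cup\gamma_i\cup\gamma_{i+1}$ for $i\geq0$ and for $i<0$, respectively. Hang the inductively obtained decompositions from them. Together with the first branch this adds three levels.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Try all systems from Lemma~\ref{lem:system}, and take $w=O(k^2)$. Let $Q_j$ be the set of states with an accepting run of level at most $j$. Only exponentially many states occur in runs of level $0$. So the usual B\"uchi emptiness algorithm computes $Q_0$ in exponential space.

A state is in $Q_{j+1}$ exactly when it starts an accepting path of transitions whose side children all lie in $Q_j$. By Savitch's theorem, we can search for a lasso of this form in exponential space, with recursive calls to $Q_j$. The recursion has exponential depth $3k+1$, so the total space is exponential. We accept if an initial state is in $Q_{3k+1}$. This is correct by Lemmas~\ref{lem:width} and~\ref{lem:level}.\qed
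\end{proof}

\myparagraph{Lower bound}
The matching lower bound needs neither counting nor closure under minors.

\begin{theorem}\label{thm:lower}
Satisfiability of $\fotwo$ is $\expspace$-hard in every class that contains all planar graphs and excludes some $K_t$ as a minor.
\end{theorem}

\begin{proof}
We reduce from the problem of whether a deterministic machine using $L=2^n\geq2$ tape cells runs forever. Write configurations as words in which each letter is determined by a window of three letters in the previous configuration.

A \emph{gadget} has two named elements, \emph{north} and \emph{south}. Its other elements are \emph{cells}. A cell has a row in $\{1,\ldots,L\}$, coded by $n$ unary predicates, a phase in $\mathbb{Z}_3$, and a window with no halting state. Using the standard formulas for equality and successor of addresses \cite{EVW02}, a sentence of polynomial size says:
\begin{compactitem}
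\item $V(x,y)$ implies that $y$ is one row above $x$, has the same phase, and has a window that overlaps correctly with that of $x$.
\item Cells below row $L$ have a $V$-successor, and cells above row $1$ have a $V$-predecessor. Cells in row $L$ are adjacent to north, and cells in row $1$ to south. In these two rows the outer letter of the window is an end marker.
\item Every cell has an $H$-successor in the same row and the next phase, whose middle letter is the one determined by the window of the cell.
\item Each row has exactly one initial cell. The initial cells have phase $0$, form a $V$-path, and spell the initial configuration.
\end{compactitem}
Let $u$ and $v$ be the initial cells in rows $L$ and $1$. A \emph{cross} is a pair of disjoint paths in the gadget, from $u$ to south and from $v$ to north.

If the machine runs forever, its computation gives a gadget that is a half-infinite grid with two poles. Every finite part can be drawn in a disc with north, $u$, $v$, south on the boundary in this order.

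Conversely, suppose a gadget has no cross. We show that it contains the whole computation, so that the machine never halts. Assume we have disjoint columns $0,\ldots,j$ that spell the first configurations and form a grid under $V$ and $H$. Write $(i,j)$ for the cell in row $i$ of column $j$, and let $x_i$ be an $H$-successor of it. From each $x_i$ choose a $V$-path up to row $L$ and another down to row $1$.

Suppose one of these paths meets the grid, first at $(i',j')$. The phases give $j'\leq j-2$, and we have a path from $(i',j')$ to $(i,j)$ whose interior avoids the grid. If $i'>1$, go from $u$ along the top row, down to $(i',j')$, along this path, and down column $j$ to south. Go from $v$ along the bottom row and up column $j'+1$ to north. This is a cross. The case $i'=1$ is symmetric.

So all the chosen paths avoid the grid. For $i<L$, the grid has disjoint paths from $u$ to $(i+1,j)$ and from $v$ to $(i,j)$. Continue the first through $x_{i+1}$ down to south, and the second through $x_i$ up to north. They must meet, and can do so only in row $i$ or $i+1$. Either way $V(x_i,x_{i+1})$ holds. Thus $x_1,\ldots,x_L$ is the next column.

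Finally, fix a drawing of $K_t$ with only simple crossings. Our sentence names $t$ vertices and has a separate gadget for each crossing, with the gadgets disjoint. At a crossing, the four edge segments are attached to north, $u$, $v$, south in cyclic order. The sentence requires an edge for each segment of the drawing. If the machine runs forever, there is a planar model. If it halts, every gadget of every model has a cross, and these crosses complete a subdivision of $K_t$.\qed
\end{proof}

\section{Satisfiability on bounded tree-width}\label{sec:tw}

When the width is constant the automaton becomes small, apart from its record of pending kings.

\begin{theorem}\label{thm:tw}
Fix a minor-closed class $\cC$ of bounded tree-width containing arbitrarily large graphs. Satisfiability and finite satisfiability in $\cC$ are $\nexptime$-complete, for both $\fotwo$ and $\ctwo$.
\end{theorem}

\begin{proof}
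The class contains all edgeless graphs. Hardness follows because $\fotwo$ with only unary predicates is $\nexptime$-hard \cite{EVW02} and has the finite model property.

If all finite subgraphs of a graph have tree-width less than $w$, then so does the graph \cite{KT91}. We may therefore use the automaton with constant $w$. Drop the pending kings from its states, leaving exponentially many. We must find an accepting run that introduces each king colour exactly once.

Compute the set $Q$ of states with an accepting run that introduces no king below its root. Guess the skeleton of the required run: the root, the nodes that introduce kings, and their lowest common ancestors, each with its transition. The skeleton has exponential size. Check that each king colour is introduced once. Check that consecutive skeleton nodes are joined by paths of transitions that introduce no further king, and that all children off these paths have states in $Q$ and introduce no king. These are reachability problems of exponential size.

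For finite satisfiability, require instead that every branch reaches a state with an empty bag below which nothing is introduced.\qed
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:tw}, together with \cite{GKV97,PH05} for the class of all graphs.

\section{Satisfiability with a negated query}\label{sec:query}

A (Boolean) union of conjunctive queries is a disjunction of existentially quantified conjunctions of relational atoms. Over arbitrary structures, it is undecidable whether an $\fotwo$ sentence entails such a query \cite{Ros07,PH09}. Excluding any minor removes this obstacle.

\begin{theorem}\label{thm:query}
Fix a proper minor-closed class $\cC$. Given a $\ctwo$ sentence $\varphi$ and a union of conjunctive queries $q$, it is decidable whether every finite or infinite model of $\varphi$ in $\cC$ satisfies $q$.
\end{theorem}

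\begin{proof}
Let $q$ have $n$ variables. We repeat the removal of walls in the proof of Lemma~\ref{lem:width}, starting from a model in which $q$ fails. There $|Z_{xy}|\leq a$ always holds.

In Lemma~\ref{lem:regrow}, label an arc $(u,v)$ by its kind and by one further item. This is the set of pointed structures, on $Z$ and at most $n$ other elements, that map homomorphically into the current model with $Z$ fixed and the point sent to $v$. The number of labels has a computable bound. Take this bound as $\rho$, and use labels in place of kinds.

Consider a connected set of at most $n$ vertices of a new tree, whose top vertex is entered with label $\kappa$. We claim that this set, together with $Z$, maps homomorphically into the old model, fixing $Z$ and sending the top vertex to the head of any given arc labelled $\kappa$. By the definition of labels, it suffices to send it to $v_\kappa$. By induction, the part below each child can be mapped so that the child goes to the corresponding witness of $v_\kappa$. These maps combine, which proves the claim.

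Consequently any $n$ elements of the completion map homomorphically into the old model, with the old elements fixed. So $q$ still fails. It also fails at limit stages, since a match is finite.

Thus if there is a counter-model in $\cC$, there is one whose tree-width is below a computable bound. Membership in $\cC$ is expressible in monadic second-order logic. Satisfiability for that logic over countable structures of a given tree-width is decidable \cite{Cou89}.\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

Among infinite minor-closed classes, satisfiability for two-variable logic has only two complexities, and counting never changes which one occurs. A proper class containing the planar graphs lets a sentence force a strip of exponential width, and Lemma~\ref{lem:width} shows that this is essentially all it can force. The table summarizes the results, with the last column taken from earlier work. The bounds in the first row are tight.

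\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
$\fotwo$ and $\ctwo$ & Bounded & Proper, unbounded & All graphs\\
 & tree-width & tree-width & \\
\hline
Satisfiability & $\nexptime$ & $\expspace$ & $\nexptime$\\
Query entailment & decidable & decidable & undecidable\\
\hline
\end{tabular}
\end{center}

Our prunings produce infinite models, and the middle column makes no claim about finite satisfiability. We also leave open the complexity of query entailment.

\newpage
\section*{Proof of Lemma~\ref{lem:wall}}

We must remove an edge of a given large wall, safely and without touching $\Phi$. We will turn one small piece of the wall into a forest, and show that any forbidden minor this creates can be redrawn in the original graph.

\myparagraph{Flat walls}
We use the Flat Wall Theorem \cite{RS95}, with the linear bound and the description by renditions of \cite{KTW18}. There is a constant $a_0$ such that, if a finite graph $G$ with no $K_t$ minor contains a wall $W$ of height $a_0r$, then there are:
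\begin{compactitem}
\item a set $A$ of at most $a_0$ vertices, and a subwall $W'$ of height $r$;
\item edge-disjoint subgraphs with union $G-A$, namely a graph $G_0$ and some \emph{flaps}, with $W'$ contained in the union of the flaps;
\item for each flap $F$, a \emph{base} $\partial F$ of at most three of its vertices, including all that it shares with $G_0$ or with other flaps.
\end{compactitem}
The set $\Omega$ of base vertices in $G_0$ lies on the perimeter of $W'$ and includes its pegs, the vertices of degree two in the underlying unsubdivided wall. The bipartite graph $P$ that joins a \emph{node} for each flap to its base is drawn in a disc, with $\Omega$ on the boundary.

As in \cite{SST24}, we may assume two more properties.
\begin{compactenum}[(F1)]
\item Each flap is connected. If $|\partial F|=3$, some component of $F-\partial F$ is adjacent to all of $\partial F$.
\item The node of $F$ is joined to $\Omega$ by $|\partial F|\geq1$ paths in $P$ that share only that node.
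\end{compactenum}
To obtain them, move the components not attached to $\Omega$ into $G_0$. Then minimize lexicographically the numbers of flaps with bases of size $3$ and $2$. A flap violating (F1) splits into flaps with smaller bases. If (F2) fails, Menger's theorem gives a smaller cut. It can be taken to consist of base vertices, since nodes have degree at most three. We merge the side containing $F$ into one flap.

By (F1), disjoint paths in $P$ between base vertices lift to disjoint paths in $G-A$. Connected sets lift in the same way.

Discard the three outer layers of $W'$. Each cycle of the remaining wall is joined to $\Omega$ by four disjoint paths, so it lies in no single flap. The edges of this wall within a flap thus form a forest with all leaves in the base, which must be a single tree. Replace it by the star from the node to the base vertices at which the wall leaves the flap. This gives a wall of the same shape in $P$, the \emph{trace}. After shrinking the trace by a constant factor, we may assume that its perimeter is its outer cycle in the drawing. The \emph{flaps of} a subwall of the trace are those whose nodes lie in the closed disc bounded by its perimeter.

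We also use the following theorem of Golovach, Stamoulis and Thilikos \cite{GST23}. For every $k$ there are $r'$ and $q$ with this property. Suppose that part of a graph is drawn in an annulus and meets the rest only on the two boundary cycles. Suppose the annulus has $r'$ disjoint nested cycles, from one boundary to the other, and $q$ disjoint \emph{rails}, which are paths meeting each of these cycles in a subpath. Then any $k$ disjoint paths with ends outside the annulus can be replaced by disjoint paths with the same ends that, between two consecutive middle cycles, use only the rails.

\myparagraph{Construction}
Let $F^+$ be the flap $F$ together with $A$ and the edges between $A$ and $F-\partial F$. Its \emph{roots} are the vertices of $A$, in a fixed order, and those of $\partial F$, in clockwise order around the node from an arbitrary start. Put $\ell_1=\ell+a_0+a_0\ell$. The \emph{profile} of $F$ records which rooted graphs with at most $\ell_1+a_0+3$ vertices have a subdivision in $F^+$. It also records which vertices of $A$ have a neighbour in $F$. The number of profiles is bounded by a constant.

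At most $(a_0+1)\mu$ vertices are $A$-protected. Among $(a_0+1)\mu+1$ well-separated subwalls of the trace, choose one whose flaps contain none of them. Let $b$ be a large odd constant, determined below. Divide the subwall into a $b\times b$ array of disjoint square subwalls, called \emph{cells}. The \emph{core} of a cell is what remains after its five outer layers are removed.

If some core lacks a profile that occurs in the subwall, pass to that core and repeat. This happens only a constant number of times. So for a large enough constant $a$ we reach a subwall $U$ whose cells have height at least $20\rho$, and in which every core contains every profile that occurs in $U$.

Let $Z$ be the set of vertices of $A$ with a neighbour in a flap of $U$. The central brick of $U$ comes from a cycle of $W$, which has an edge outside $\Phi$. Let $F_0$ be the flap containing that edge. Remove all edges of $F_0$ outside $\Phi$, and put $Z_{xy}=Z$ for every stub.

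A path of length at most $\rho$ in $G-A$ that starts in $F_0$ gives a walk of length at most $2\rho+2$ in $P$. So it stays within flaps of $U$. It meets no protected vertex and no neighbour of $A\setminus Z$. Hence all vertices of $F_0$ are $Z$-remote, and we have a pruning.

\myparagraph{Correctness}
Suppose some completion $G'$ is not in $\cC$. We may take its trees to be finite. In $G'-A$ the flap $F_0$ has become a forest, whose vertices have neighbours in $A$ only within $Z$. A forest can be drawn in a disc with any three given vertices on the boundary in a given order. Draw it in place of the node of $F_0$, and call the resulting plane graph $P'$.

Let $M\subseteq G'$ be a subdivision of a graph $H\notin\cC$ with at most $\ell$ vertices. Call a vertex of $M$ \emph{special} if it is a branch vertex, lies in $A$, or is adjacent in $M$ to a vertex of $A$. At most $\ell_1$ vertices are special. A flap other than $F_0$ is \emph{busy} if it has a special vertex outside its base, or contains an edge of $M$ incident with a special vertex. The number of busy flaps is bounded. In any other flap $F\neq F_0$, the edges of $M$ form at most one path, which joins two base vertices.

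Project $M-A$ to a subgraph $\widetilde M$ of $G_0\cup P'$ as follows. Replace each of these paths by the two-edge path through the node. Replace the part of $M$ in each busy flap by the node and its edges to the whole base. The \emph{terminals} of $\widetilde M$ are its special vertices, the busy nodes, and their bases. Then $\widetilde M$ consists of boundedly many terminals and internally disjoint paths between them. Take $r'$ and $q$ from the theorem above for this bound on the number of paths.

Reserve the central $g\times g$ cells of $U$, for a constant $g\geq q$ chosen below. Choose $b$ so that the layers of $U$ around them contain many disjoint annuli of $r'$ cycles each. Then one annulus contains no terminal and no neighbour in $\widetilde M$ of a terminal. As rails take $q$ vertical paths of $U$ that descend to the first $q$ cells in the top row of the reserved area.

Delete the terminals, apply the theorem to the remaining paths, and restore the terminals. Now there is a closed curve $\Gamma$ around the annulus that meets $\widetilde M$ only on rails, and each rail once. The part of $\widetilde M$ inside $\Gamma$ is a subdivision of a plane graph $Q$ of bounded size. Its vertices are the terminals inside $\Gamma$ and the crossing points on $\Gamma$. The part outside $\Gamma$ lies in $G_0\cup P$, and we keep it. We discard the inside part, extend the rails it used to the reserved area, and redraw $Q$ there in the \emph{original} graph $P$.

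Join adjacent reserved cells by disjoint paths of the wall, ending at a \emph{port} on each side of each cell. A cell can be used in two ways.
\begin{compactenum}
\item The part of $P$ in its disc is connected, by (F2), and can serve as a single grid vertex. Its lift to $G$ is adjacent to every vertex of $Z$, since the core has all the profiles.
\item For any profile of $U$, choose a flap $F$ with that profile in the core. Within the cell, its node is joined to any $|\partial F|$ given ports by paths that share only the node.
\end{compactenum}
The second statement follows from Menger's theorem. A set of fewer than $|\partial F|$ vertices misses one of the paths in (F2), one of three layers around the core, and one of $|\partial F|$ disjoint paths that run from the ports across these layers. These three together connect the node to a port. By planarity, the ports are reached in the clockwise order of the base.

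Give each busy node of $Q$ a cell of the second type with the same profile. Choose these cells far from each other and from the border. The plane drawing of $Q$ can be deformed so that the busy nodes sit at these cells and their edges leave through the required ports, because the cyclic orders agree. The crossing points already have the order of the rails.

Only boundedly many such configurations exist. So for a large enough constant $g$, each can be realized in the $g\times g$ grid, with the other vertices of $Q$ represented by disjoint connected unions of cells of the first type.

Lift the result to $G$. Each busy flap inside $\Gamma$ has been exchanged for one with the same profile, which supplies the same connections among its base and $A$. Each special vertex of $\widetilde M$ inside $\Gamma$ had neighbours in $A$ only within $Z$, and is now represented by a set adjacent to all of $Z$. All other edges at $A$ are retained. Hence $H$ is a minor of $G$, contradicting $G\in\cC$.\qed

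\section*{Proof of Lemma~\ref{lem:path}}

Here $G$ has tree-width less than $w$, and we must prune it safely to small path-width. We define the parts that can be discarded, and show that large path-width would reveal another such part.

Write $T_h$ for the complete binary tree of height $h$. A \emph{minor model} of a graph is a family of disjoint connected \emph{branch sets}, one per vertex, that are adjacent whenever the vertices are. Put $p=2(\ell+t+t\ell)+2$.

\myparagraph{A linking lemma}
Paths to one leaf of a tree model may run through other leaves. In a tall tree this can be avoided.

\begin{lemma}\label{lem:link}
For all sufficiently large $h$, depending only on $p$, the following holds. Let $S$ be a set of at most $p$ vertices of a graph $J$. Take a minor model of $T_h$ in $J-S$, and call the branch sets of its leaves \emph{blobs}. Suppose each blob has a \emph{fan}: $|S|$ paths to it from distinct vertices of $S$, disjoint outside the blob. Then there are $|S|$ disjoint paths from $S$ to distinct blobs, each meeting these blobs only at its last vertex.
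\end{lemma}

\begin{proof}
Fix a blob $X$, and choose a fan to it that meets an inclusion-minimal set $\mathcal L$ of other blobs. We first bound $|\mathcal L|$. Delete all blobs outside $\mathcal L\cup\{X\}$, and contract $X$ to a vertex $x$. For $L\in\mathcal L$, deleting $L$ destroys all fans. By Menger's theorem there is a set $Y_L$ of fewer than $|S|$ vertices, not containing $x$, such that $L\cup Y_L$ separates $S$ from $x$. Assign $L$ to a path of the fan that avoids $Y_L$. That path meets $L$.

Put $s=6p$. Suppose that blobs assigned to one path $\Pi$ are the leaves of a subdivision of $T_s$ in $T_h$. In this $T_s$, choose uniformly a depth $i\in\{0,\ldots,s-2\}$, a node at that depth, an ordered triple of its distinct grandchildren, and a leaf below each. Call the leaves $L_1,L_2,L_3$.

The leaf $L_1$ is independent of $i$. A node on the tree path from $L_2$ to $L_3$ branches off the path from the root to $L_1$ between depths $i$ and $i+1$. So for fixed $L_1$, a given node can lie on that tree path for at most two values of $i$. Hence $Y_{L_1}$ meets a branch set on that tree path with probability at most $2(p-1)/(s-1)<1/3$. By symmetry there is a triple in which, for each $L_j$, the other two blobs lie in a connected set avoiding $L_j\cup Y_{L_j}$.

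Some $L_j$ contains neither the first nor the last vertex of $\Pi$ in $L_1\cup L_2\cup L_3$. Follow $\Pi$ to that first vertex, cross the connected set to the last one, and continue along $\Pi$ to $x$. This avoids $L_j\cup Y_{L_j}$, a contradiction.

A set of leaves of $T_h$ that spans no subdivision of $T_s$ has at most $\sum_{i<s}\binom hi\leq(h+1)^s$ elements, by induction on $h$. Thus $|\mathcal L|\leq p(h+1)^s$.

Draw an arrow from each blob to the other blobs that its fan meets. There are $2^h$ blobs and the out-degree is polynomial in $h$. So for large $h$ there are $|S|$ blobs with no arrows between them. Contract each to a vertex. A set of fewer than $|S|$ vertices misses one of these vertices and one path of its fan. Menger's theorem now gives the required paths.\qed
\end{proof}

Fix such an $h$ with $h\geq p$.

\myparagraph{Regions}
By a theorem of Thomas \cite{Tho90,BD02}, $G$ has a \emph{lean} tree decomposition with bags of size at most $w$. This means that any two sets of equal size $n$, contained in the bags of two nodes, are joined by $n$ disjoint paths, unless two adjacent bags on the tree path between the nodes share fewer than $n$ vertices.

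Root the decomposition. Let $V_s$ be the set of vertices that occur only in bags at or below the node $s$. A \emph{region} is the vertex set of a component of some $G[V_s]$. A region has at most $w$ neighbours. Two regions are nested, or else disjoint and non-adjacent.

A \emph{partial decomposition} of a graph is a path decomposition of an induced subgraph such that each remaining component has all its neighbours in one bag. We call the remaining components \emph{leftovers}. We need three facts.
\begin{compactenum}[(R1)]
\item From any region one can delete between $1$ and $w$ vertices so that all remaining components are regions.
\item For each vertex set $Q$, the graph $G$ has a partial decomposition covering $Q$, with bags of size at most $(|Q|+1)w$, whose leftovers are regions.
\item Let $X\subseteq B$ be regions, and suppose every region between them has at least $|N(B)|$ neighbours. Then there are $|N(B)|$ disjoint paths from $N(B)$ to $N(X)$ that lie in $B$ except for their first vertices.
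\end{compactenum}
For (R1), delete the bag of the lowest node that defines the region. For (R2), take the subtree spanned by the root and one node for each vertex of $Q$, and unite its bags at each depth. For (R3), apply leanness to $N(B)$ and an equally large subset of $N(X)$. Two adjacent bags with a smaller intersection would define an intermediate region with fewer neighbours.

\myparagraph{Disposable regions}
Call a minor model \emph{$Z$-rich} if each branch set is adjacent to every vertex of $Z$. A region $B$ is \emph{disposable} if there is a set $Z\subseteq N(B)$ with $|Z|<t$ such that:
\begin{compactenum}[(D1)]
\item every vertex of $B$ is $Z$-remote;
\item for every $S\subseteq N(B)\setminus Z$ with $|S|\leq p$, there are disjoint connected sets $C_s$ for $s\in S$, with $s\in C_s\subseteq B\cup\{s\}$, each containing within $B$ a $Z$-rich minor model of $T_p$.
\end{compactenum}
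Let $G^-$ be obtained by deleting all maximal disposable regions. These are pairwise disjoint and non-adjacent, and contain no kings. For a stub $(x,y)$ with $y\in B$, let $Z_{xy}$ be the set $Z$ chosen for $B$. By (D1) this is a pruning, and $x\notin Z$.

We show that it is safe. Suppose a completion contains a subdivision $M$ of a graph $H\notin\cC$ with at most $\ell$ vertices, and consider one deleted region $B$. Call a vertex of $M$ special if it is a branch vertex, lies in $Z$, or is adjacent in $M$ to a vertex of $Z$. There are at most $\ell+t+t\ell$ special vertices.

For $s\in N(B)\setminus Z$, unite $s$ and the trees grown for its stubs into $B$ to form one tree rooted at $s$. If $M$ meets this tree outside $s$, a deepest vertex where it does so is special. So this happens for at most $p$ vertices $s$. For each of them, the part that $M$ uses lies in a subdivision of a rooted tree with fewer than $p$ vertices, which include the special vertices of that part.

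This small tree has a minor model in $C_s$ in which the root contains $s$ and every other branch set is adjacent to all of $Z$. Indeed, follow a path from $s$ to the rich model of $T_p$, and use a copy of $T_{p-1}$ there, which contains every rooted tree with fewer than $p$ vertices as a rooted minor. Hence we can remove the trees grown for $B$ and restore $B$, and still have a graph outside $\cC$. Doing so for each deleted region in turn gives $G\notin\cC$, a contradiction.

\myparagraph{Cost}
Let $Y=V(G^-)$. The \emph{cost} $c(X)$ of a vertex set $X$ is the least bound on the bag sizes of a partial decomposition of $G[X]$ that covers $X\cap Y$. Cost is monotone, and is zero exactly when $X\cap Y=\emptyset$. If $G[X]$ has a partial decomposition with bags of size at most $n$ whose leftovers have cost at most $r$, then
\begin{equation}\label{eq:cost}
c(X)\leq n+r.
\end{equation}
To see this, insert the decomposition of each leftover next to a bag containing its neighbours, adding that bag throughout.

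It suffices to prove $c(V(G))\leq\mathit{poly}(w,\mu,\rho)$. Indeed, take a partial decomposition of $G$ covering $Y$, and replace each vertex of a deleted region $B$ by $N(B)$. If $B$ meets no bag, it is a leftover and $N(B)$ already lies in a bag. Otherwise the bags meeting $B$ form an interval, which meets the interval of each vertex of $N(B)$. So we get a path decomposition of $G^-$ in which every $N(B)$ lies in a bag, and the bag sizes grow by a factor of at most $w$.

We use the rooted excluded-forest theorem of Hodor, La, Micek and Rambaud \cite{HLMR24}. Let $R$ be a set of vertices of a finite graph and let $T$ be a tree. Either there is a minor model of $T$ in which every branch set meets $R$, or there is a partial decomposition covering $R$ with bags of size at most $2|V(T)|$.

\begin{lemma}\label{lem:branch}
There is a $\delta=O(w^2)$ such that, for $r\geq1$, every region $B$ with $c(B)\geq r+\delta$ contains a minor model of $T_h$ in which each branch set contains a region of cost at least $r$.
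\end{lemma}

\begin{proof}
Let $\mathcal X$ be the family of minimal regions of cost at least $r$ in $B$. They are pairwise disjoint and non-adjacent. Each has cost less than $r+w$, by (R1) and \eqref{eq:cost}. Contract them in $G[B]$, and let $R$ be the set of contracted vertices. If the required model does not exist, there is a partial decomposition covering $R$ with bags of size at most $q=2|V(T_h)|$.

Replace each contracted vertex $X$, in all bags, by $N(X)\cap B$. This gives a partial decomposition of $G[B]$ with bags of size at most $qw$. In particular, a newly covered vertex occupies an interval, since all its contracted neighbours were in the bag that held the neighbours of its leftover. The new leftovers are the members of $\mathcal X$ and sets $C$ disjoint from all of them.

For such a set $C$, apply (R2) to the non-empty set $Q=N(C)\cap B$, and restrict the result to $C$. A region that meets $C$ and avoids $Q$ lies inside $C$. It contains no member of $\mathcal X$, so its cost is less than $r$. By \eqref{eq:cost} we get $c(C)<r+(qw+1)w$. Hence $c(B)<r+\delta$ for $\delta=qw+(qw+1)w$.\qed
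\end{proof}

\myparagraph{Bounding the cost}
Put $\Lambda=t\mu+\rho w+w+2$, and $\Delta_j=\delta\Lambda^{t+1-j}$ for $0\leq j\leq t$. We show that $c(V(G))<2\Delta_0$.

Let $B$ be a region and $Z$ a set of $j\leq t$ vertices. Call $(B,Z)$ \emph{sticky} if $c(B)\geq2\Delta_j$ and $Z\subseteq N(B')$ for every region $B'\subseteq B$ with $c(B')\geq c(B)-\Delta_j$. If $c(V(G))\geq2\Delta_0$, some component of $G$ is sticky with $Z=\emptyset$. Choose a sticky pair with $j$ as large as possible. Lemma~\ref{lem:branch} gives $t$ disjoint regions adjacent to all of $Z$. Since $K_{t,t}\notin\cC$, we have $j<t$.

Starting from $B$, we pass to smaller and smaller regions. Let $B'$ be the current region, and suppose $c(B')\geq c(B)-\Delta_j+\Delta_{j+1}$. Each of the following moves loses at most $\Delta_{j+1}$ in cost.
\begin{compactenum}
\item Given $v\in B'$, pass to a subregion not containing $v$. This is possible by Lemma~\ref{lem:branch}.
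\item Given $v\in N(B')\setminus Z$, pass to a subregion not adjacent to $v$. The pair $(B',Z\cup\{v\})$ is not sticky, so some subregion within the allowed loss is not adjacent to all of $Z\cup\{v\}$. It is adjacent to all of $Z$, because $(B,Z)$ is sticky.
\item If some subregion of cost at least $c(B')-2\delta$ has fewer neighbours than $B'$, pass to it.
\end{compactenum}
Use the first move at most $t\mu$ times to reach a region $B_0$ with no $Z$-protected vertex. From $B_i$, use the second move at most $w$ times to reach $B_{i+1}$ with $N(B_{i+1})\subseteq B_i\cup Z$. From $B_\rho$, use the third move until it no longer applies, which takes at most $w$ steps. Call the result $B^*$. The total loss is at most $\Delta_j-2\Delta_{j+1}$, so every move was allowed.

A path of length at most $\rho$ in $G-Z$ that starts in $B^*$ stays in $B_0$. This is (D1).

For (D2), Lemma~\ref{lem:branch} gives a minor model of $T_h$ in $B^*$ in which each blob contains a region $X$ with $c(X)\geq c(B^*)-\delta$. Applying that lemma again inside $X$, and using stickiness, we find a $Z$-rich minor model of $T_h$ in $X$. The third move no longer applies, so (R3) holds for $X\subseteq B^*$. Thus for any $S\subseteq N(B^*)\setminus Z$ with $|S|\leq p$, every blob has a fan from $S$ in $G[B^*\cup S]$. Lemma~\ref{lem:link} joins the vertices of $S$ to distinct blobs. Each path together with its blob is a set $C_s$ as required.

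So $B^*$ is disposable, and is therefore disjoint from $Y$. But $c(B^*)>0$. This contradiction gives $c(V(G))<2\Delta_0=\mathit{poly}(w,\mu,\rho)$, and completes the proof of Lemma~\ref{lem:path}.\qed

\end{document}
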